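\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\upd}{\mathbin{\triangledown}}
\newcommand{\Bel}{\mathtt{B}}
\newcommand{\Form}{\mathtt{Form}}
\newcommand{\Var}{\mathcal{P}}

\title{A Direct Proof of the Incompatibility Theorem\\
for Iterated Belief Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KM postulates govern a single belief update, and the DP postulates
govern successive changes of belief. Guan et al.\ combined the two on
belief states. They showed that, with three propositional variables,
one can prescribe the preorders of a belief state so that no KM operator
following them satisfies (C1), and none satisfies (C2). Their proof goes
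through two representation theorems. This paper gives a proof of a few
lines that needs neither. It uses only one of the eight KM postulates,
namely (U7), and it treats (C1) and (C2) with the same state and the same
consistent first input, in every finite language with at least three
variables. For completeness, we also give short proofs of the two
representation theorems, taking the states in postulate (U8) to be
independent of the input, as the original proof does.
\end{abstract}

\section{Introduction}

An agent may change her beliefs because she was mistaken or because the
world has moved on. The first kind of change is revision, axiomatized by
\citet{AGM}. The second is update, for which \citet{KM} gave the KM
postulates and a semantics with one preorder for each possible world.
Both theories describe one step. For sequences of revisions, \citet{DP}
passed from belief sets to belief states and added the DP postulates
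(C1)--(C4).

\citet{Rod} and \citet{FG} adapted the DP postulates to update.
\citet{Guan} did so on abstract belief states; see also the later
conference paper of \citet{Fang}. All our comparisons and references to
theorem numbers concern the 2023 paper. Its main result, Theorem~8, is an
incompatibility theorem: for a suitable belief state with prescribed
preorders, the KM postulates exclude both (C1) and (C2). Its proof uses
one representation theorem to obtain a preorder for the updated state,
and another to turn the DP postulate into a constraint on that preorder.
It then shows that no preorder meets the constraint.

The conflict can be seen without any preorder for the updated state.

\begin{example}\label{ex:robot}
Rooms 1, 2 and 3 lie in a row, and a robot is in room 1 or room 3. When
told to be in one of several rooms, it goes to the nearest of them. The
command ``1 or 2'' may bring it to room 2, and so may ``2 or 3''. The
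command ``1, 2 or 3'' cannot, since the robot stays where it is. Now
suppose that we first send the robot to a fourth room, so that we know
its position exactly. By (C2), our three predictions remain the same.
But postulate (U7) says that, for an agent with complete beliefs, a
possible outcome of each of two commands is a possible outcome of their
disjunction. \qed
\end{example}

Our contribution is to turn this observation into a proof of the whole
incompatibility theorem (Theorem~\ref{thm:main}). Like the original
proof, it needs three variables. It uses no lemma and no KM postulate
other than (U7). We keep two ideas of \citeauthor{Guan}: ordering three
worlds in opposite directions, and choosing an input that leaves only one
possible world. The pattern of choices in Example~\ref{ex:robot} is
itself classical \citep{Plott}. What we add is the direct appeal to (U7),
which removes both representation theorems from the argument, and an
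arrangement of the worlds in which one input serves for both postulates.

We also reprove the two representation theorems and the compatibility of
(C3) and (C4), which are Theorems~4, 5 and~7 of \citeauthor{Guan}. For
these we claim a shorter presentation and no new idea. Postulates (U5)
and (U7) are the contraction and expansion conditions of \citet{Sen},
and we construct the preorder as a revealed preference, as he did. That a
condition like (U6) makes strict preference transitive is due to
\citet{Schwartz}, and our argument for this step is close to that of
\citet[Proposition~2]{BD}. The proofs of all four theorems are in the
Appendix, beginning with the main one.

\section{Formal Preliminaries}

Sentences are built from a finite set $\Var$ of propositional variables,
and a \emph{world} is a truth assignment to $\Var$. The set of models of
a sentence $\phi$ is $[\phi]$. For a set $X$ of worlds, $\Form(X)$ is a
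sentence whose set of models is $X$. A sentence is \emph{complete} if it
decides every sentence, that is, if it has at most one model.

A \emph{preorder} $\leq$ is a reflexive and transitive relation on the
worlds, and $y<x$ means $y\leq x$ and $x\not\leq y$. We put
\[
\min(X,\leq)=\{x\in X:\text{there is no $y\in X$ with $y<x$}\}.
\]
The preorder is \emph{faithful to} $w$ if $w<x$ for all $x\neq w$.

\section{Background}

This section restates the framework of \citet{Guan} in terms of sets of
models. We omit the suffix $\triangledown$ that they attach to the names
of the postulates.

\subsection{The Modified KM Postulates}

Each \emph{belief state} $S$ carries a sentence $\Bel(S)$, its belief
set. We abbreviate $[\Bel(S)]$ to $[S]$. An \emph{update operator} takes
a state $S$ and a sentence $\phi$ to a state $S\upd\phi$. The modified KM
postulates are as follows.
\begin{description}
\item[(U1)] $[S\upd\phi]\subseteq[\phi]$.
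\item[(U2)] If $[S]\subseteq[\phi]$, then $[S\upd\phi]=[S]$.
\item[(U3)] If $[S]$ and $[\phi]$ are nonempty, then $[S\upd\phi]$ is
nonempty.
\item[(U4)] If $[\phi]=[\psi]$, then $[S\upd\phi]=[S\upd\psi]$.
\item[(U5)] $[S\upd\phi]\cap[\psi]\subseteq[S\upd(\phi\land\psi)]$.
\item[(U6)] If $[S\upd\phi]\subseteq[\psi]$ and
$[S\upd\psi]\subseteq[\phi]$, then $[S\upd\phi]=[S\upd\psi]$.
\item[(U7)] If $\Bel(S)$ is complete, then
$[S\upd\phi]\cap[S\upd\psi]\subseteq[S\upd(\phi\lor\psi)]$.
\item[(U8)] There are states $S_w$, for $w\in[S]$, such that
$[S_w]=\{w\}$ and $[S\upd\phi]=\bigcup_{w\in[S]}[S_w\upd\phi]$ for all
$\phi$.
\end{description}
The original wording of (U8) leaves open whether the states $S_w$ may
depend on $\phi$. The original proof of the representation theorem
chooses them once for all $\phi$, and Example~\ref{ex:U8} shows that this
is necessary. The point does not affect Theorem~\ref{thm:main}.

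\begin{definition}\label{def:assign}
A \emph{collection} for $S$ consists of a preorder $\leq^S_w$ faithful to
$w$ for each $w\in[S]$. Given a collection, put
$m_S(X)=\bigcup_{w\in[S]}\min(X,\leq^S_w)$. An operator \emph{follows}
the collection at $S$ if
\begin{equation}\label{eq:sem}
[S\upd\psi]=m_S([\psi])\quad\text{for every sentence }\psi.
\end{equation}
A \emph{faithful collective assignment} gives every state a collection,
in such a way that for each $S$ and $w\in[S]$ some state $S'$ has
$[S']=\{w\}$ and ${\leq^{S'}_w}={\leq^S_w}$.
\end{definition}

Equation~\eqref{eq:sem} fixes only the belief set of $S\upd\psi$. It says
nothing about how that state responds to further inputs.

\subsection{The DP Postulates for Belief Update}

The following postulates range over all $S$, $\phi$ and $\psi$, with
$T=S\upd\phi$.
\begin{description}
\item[(C1)] If $\psi\models\phi$, then $[T\upd\psi]=[S\upd\psi]$.
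\item[(C2)] If $\psi\models\neg\phi$, then $[T\upd\psi]=[S\upd\psi]$.
\item[(C3)] If $[S\upd\psi]\subseteq[\phi]$, then
$[T\upd\psi]\subseteq[\phi]$.
\item[(C4)] If $[S\upd\psi]$ meets $[\phi]$, then $[T\upd\psi]$ meets
$[\phi]$.
\end{description}

\section{Representation Theorems on Belief States}

We first record the two results on which the earlier proof rests. Our
proof of the incompatibility theorem uses neither.

\begin{theorem}[{\citealp[Theorem~4]{Guan}}]\label{thm:KM}
An update operator satisfies (U1)--(U8), as stated above, iff there is a
faithful collective assignment for which \eqref{eq:sem} holds at every
state.
\end{theorem}

The semantic counterparts of the DP postulates range over all $S$ and
$\phi$ and all sets $X$ of worlds, again with $T=S\upd\phi$.
\begin{description}
\item[(CR1)] If $X\subseteq[\phi]$, then $m_T(X)=m_S(X)$.
\item[(CR2)] If $X\subseteq[\neg\phi]$, then $m_T(X)=m_S(X)$.
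\item[(CR3)] If $m_S(X)\subseteq[\phi]$, then $m_T(X)\subseteq[\phi]$.
\item[(CR4)] If $m_S(X)$ meets $[\phi]$, then $m_T(X)$ meets $[\phi]$.
\end{description}
\citeauthor{Guan} write out the unions $m_S$ and $m_T$ with quantifiers.
In particular, their Forth and Back clauses are the two inclusions in
(CR1) and (CR2).

\begin{theorem}[{\citealp[Theorem~5]{Guan}}]\label{thm:DP}
Let an operator and an assignment be related as in Theorem~\ref{thm:KM}.
For each $i\in\{1,2,3,4\}$, (C$i$) holds iff (CR$i$) holds.
\end{theorem}

\section{(In)compatibility Results}

We begin with the positive result. A \emph{concrete state} is a set $K$
of worlds together with a preorder faithful to $w$ for each $w\in K$. Its
belief set is $\Form(K)$. On the set of all concrete states, giving each
state its own preorders is a faithful collective assignment.

\citeauthor{Guan} define an operator $\triangledown_1$ as follows. The
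state $S\mathbin{\triangledown_1}\phi$ has the set of worlds
$m_S([\phi])$. Its preorder at $w$ has the three levels $\{w\}$,
$[\phi]\setminus\{w\}$ and $[\neg\phi]$, from lowest to highest.

\begin{theorem}[{\citealp[Theorem~7]{Guan}}]\label{thm:pos}
On the concrete states, $\triangledown_1$ satisfies (U1)--(U8), (C3) and
(C4).
\end{theorem}

Thus every collection is followed by some operator satisfying (U1)--(U8),
(C3) and (C4). The next collection shows that this fails for (C1) and for
(C2).

\begin{definition}\label{def:witness}
Let $|\Var|\geq3$, and name seven distinct worlds $1,\dots,7$. Let $S$ be
a belief state with $[S]=\{1,3\}$, whose collection consists of the
linear orders
\[
\begin{array}{ll}
\leq^S_1: & 1<2<3<4<5<6<7<\cdots,\\[2pt]
\leq^S_3: & 3<2<1<4<7<6<5<\cdots.
\end{array}
\]
The dots stand for the remaining worlds in any order. Let
$\phi=\Form(\{4,5,6,7\})$.
\end{definition}

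\begin{theorem}[Incompatibility]\label{thm:main}
Let $|\Var|\geq3$, and take $S$ and $\phi$ from
Definition~\ref{def:witness}. Every update operator that follows the
given collection at $S$ and satisfies (U7) violates both (C1) and (C2),
at the state $S$ with first input $\phi$.
\end{theorem}

In particular, no operator that follows this collection satisfies
(U1)--(U8) together with (C1), or together with (C2). This is Theorem~8
of \citet{Guan}.

The reason is the one seen in Example~\ref{ex:robot}. Because $S$ has two
worlds, it may break the inclusion in (U7), and it does so once inside
$[\phi]$ and once outside. Either DP postulate passes one of these
failures on to $S\upd\phi$, which has one world and must obey the
inclusion.

\section{Discussions}

Theorem~\ref{thm:main} shares two restrictions with the original
argument: it prescribes a collection, and it needs three variables. For
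(C1), neither can be dropped.

\begin{example}[The prescribed collection]
Let the states be the sets $K$ of worlds, with $[K]=K$. Consider the
familiar drastic update: $K\upd\phi=K$ if $K\subseteq[\phi]$, and
$K\upd\phi=[\phi]$ otherwise. It follows the preorders that put $w$ first
and tie all other worlds, so it satisfies (U1)--(U8) by
Theorem~\ref{thm:KM}. It also satisfies (C1). Indeed, let
$\psi\models\phi$. If $K\subseteq[\phi]$, the first update changes
nothing, and otherwise both sides of (C1) equal $[\psi]$. \qed
\end{example}

\begin{example}[The number of variables]
Let $|\Var|\leq2$. We define an operator on all concrete states that
follows their collections and satisfies (C1). If $\phi$ is valid, put
$S\upd\phi=S$. Otherwise $[\phi]$ has at most three worlds. Give
$T=S\upd\phi$ the set of worlds $K=m_S([\phi])$, and let its preorder at
$w$ have three levels: $\{w\}$, then $m_S([\phi]\setminus\{w\})$, then
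the rest. Theorem~\ref{thm:KM} gives (U1)--(U8).

It remains to check that $m_T(X)=m_S(X)$ for $X\subseteq[\phi]$. If
$K\subseteq X$, both sides equal $K$ by (U2) and (U6). Otherwise choose
$z\in K\setminus X$. If $|X|\leq1$, both sides equal $X$. If not, then
$X=[\phi]\setminus\{z\}$, and $m_T(X)=(K\cap X)\cup m_S(X)=m_S(X)$ by
(U5). \qed
\end{example}

For (C2) there is also a degenerate obstruction in every language, of the
kind that \citet{FL} found for revision. Postulates (U1) and (U2) give
$[(S\upd\bot)\upd\top]=\emptyset$ and $[S\upd\top]=[S]$, so (C2) fails
whenever $[S]\neq\emptyset$. This obstruction disappears if inputs must
be consistent. The proof of Theorem~\ref{thm:main} uses consistent inputs
only.

Our last example justifies the order of quantifiers in (U8).

\begin{example}[Postulate (U8)]\label{ex:U8}
Take six distinct worlds $u,v,x,a,b,d$. Extend $\triangledown_1$ to one
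new state $S$ with $[S]=\{u,v\}$. For $X=[\phi]$, let $S\upd\phi$ be any
concrete state with the set of worlds
\[
c(X)=\begin{cases}
\{u,v\} & \text{if }\{u,v\}\subseteq X,\\
X\setminus\{x\} & \text{if }\{u,v\}\not\subseteq X\text{ and }
                  \{a,b,d\}\subseteq X,\\
X & \text{otherwise.}
\end{cases}
\]
At $S$, postulates (U1)--(U4) are immediate and (U7) is vacuous. A
rejected world stays rejected when $X$ grows, which gives (U5). Deleting
rejected worlds does not change $c(X)$, which gives (U6). For a fixed
$\phi$, the equation in (U8) holds if $S_w$ ranks $w$ first,
$c(X)\setminus\{w\}$ second and the rest third.

Yet the operator follows no collection at $S$. The world $x$ is chosen
from each of $\{x,a,b\}$, $\{x,a,d\}$ and $\{x,b,d\}$. One of the two
preorders would make $x$ minimal in two of these sets, and hence in their
union $\{x,a,b,d\}$, from which $x$ is rejected. So Theorem~\ref{thm:KM}
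would be false if the states $S_w$ could depend on $\phi$. \qed
\end{example}

\section{Conclusions}

The incompatibility theorem of \citeauthor{Guan} needs only the fact that
(U7) constrains complete belief sets and leaves the others free. With at
least three variables, a state with two worlds can break the inclusion in
(U7), and (C1) or (C2) then forces a state with one world to break it
too. The argument does not require the updated state to be represented by
preorders, so it also applies to operators that give up any of the other
seven KM postulates, provided that they follow the given collection at
the initial state.

\appendix
\section{Appendix: Supplemental Proofs}

The main proof comes first, since it depends on none of the others.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $T=S\upd\phi$. World $4$ is the least model of $\phi$ in both orders,
so $[T]=\{4\}$ and $\Bel(T)$ is complete.

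For $i\in\{2,6\}$, put $\alpha=\Form(\{i-1,i\})$ and
$\beta=\Form(\{i,i+1\})$. The two orders run through $i-1,i,i+1$ in
opposite directions. Hence $i$ is the least model of $\alpha$ in one
order, of $\beta$ in the other, and of $\alpha\lor\beta$ in neither. By
\eqref{eq:sem},
\begin{equation}\label{eq:fail}
i\in[S\upd\alpha]\cap[S\upd\beta]
\qquad\text{and}\qquad
i\notin[S\upd(\alpha\lor\beta)].
\end{equation}
For $i=6$, all three inputs entail $\phi$, so (C1) would let us replace
$S$ by $T$ in \eqref{eq:fail}. For $i=2$, they all entail $\neg\phi$, so
(C2) would do the same. Either replacement contradicts (U7) at $T$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:KM}]
($\Rightarrow$): First let $[S]=\{w\}$. By (U4), the rule
$c([\phi])=[S\upd\phi]$ defines a function on sets of worlds. For a world
$x$, let $A_x$ be the union of the finitely many sets $X$ with
$x\in c(X)$. By (U1) and (U3), $\{x\}$ is one of them, and (U7) then
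gives $x\in c(A_x)$. With (U1) and (U5), we obtain
\begin{equation}\label{eq:largest}
x\in c(X)\iff x\in X\subseteq A_x.
\end{equation}
Write $y\prec x$ when $y\notin A_x$. This relation is irreflexive, and
\eqref{eq:largest} says that $c(X)$ is the set of $\prec$-minimal
elements of $X$.

For transitivity, let $y\prec x$ and $Y=A_x\cup\{y\}$. Since
$c(A_x)\subseteq Y$ and $x\in c(A_x)\setminus c(Y)$, postulate (U6)
forces $c(Y)\not\subseteq A_x$. So $y\in c(Y)$, and therefore
$A_x\subseteq A_y$. This says that $z\prec y$ implies $z\prec x$.

For $x\neq w$, (U2) gives $c(\{w,x\})=\{w\}$, so $w\prec x$. Hence
$\prec$ together with equality is a preorder $\leq^S_w$ that has strict
part $\prec$, is faithful to $w$, and satisfies \eqref{eq:sem}.

For every other state $S$, take the states $S_w$ from (U8) and put
${\leq^S_w}={\leq^{S_w}_w}$. The result is a faithful collective
assignment, and the equation in (U8) becomes \eqref{eq:sem}.

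($\Leftarrow$): Postulates (U1) and (U4) are immediate, (U2) follows from
faithfulness, and (U3) from finiteness. The states $S'$ of
Definition~\ref{def:assign} witness (U8). A minimal element of a set is
minimal in every subset that contains it, which gives (U5). For a single
preorder, an element minimal in two sets is minimal in their union, which
gives (U7).

For (U6), put $X=[\phi]$ and $Y=[\psi]$, and let $\leq$ be any preorder
in the collection of $S$. By hypothesis,
$\min(X,\leq)\subseteq X\cap Y$. Every nonminimal element of the finite
set $X$ lies strictly above a minimal one, so
$\min(X,\leq)=\min(X\cap Y,\leq)$. By symmetry, this is also
$\min(Y,\leq)$. Taking the union over the collection gives (U6).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:DP}]
Put $X=[\psi]$. By \eqref{eq:sem}, $[S\upd\psi]=m_S(X)$ and
$[T\upd\psi]=m_T(X)$. These substitutions turn (C$i$) into (CR$i$), and
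every set $X$ of worlds arises from some $\psi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pos}]
Theorem~\ref{thm:KM} gives (U1)--(U8). Write $\triangledown$ for
$\triangledown_1$ and let $T=S\upd\phi$. If $[S\upd\psi]$ is empty, then
$[S]$ or $[\psi]$ is empty. So $[T\upd\psi]$ is empty too, and both (C3)
and (C4) hold. Otherwise, the hypothesis of either postulate makes $[S]$
and $[\phi\land\psi]$ nonempty. Then $[T]$ is nonempty, and each preorder
of $T$ puts the models of $\phi$ strictly below all other worlds. Thus
$[T\upd\psi]$ is a nonempty subset of $[\phi]$, which gives both
conclusions.
\end{proof}

\end{document}
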